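# Policy Iteration for Admission Control: Quadratic with One Phase, Exponential with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard's policy iteration (PI) can take exponentially many iterations on a Markov decision process. Its known polynomial bounds grow with the effective horizon or with return times, and in a queue these can be exponential in the buffer size $S$. We determine the worst case of PI on birth-and-death processes: it is $\Theta(N^2)$ iterations, where $N$ is the number of state-action pairs. The upper bound holds for the average reward and for every discount rate, whatever the rates, the rewards and the initial policy. For admission control with $m$ job classes, we prove that $S+mS(S+1)/2$ iterations suffice, where only exponential bounds were known. One more bit of state removes any such guarantee: we construct a single-server admission control problem with two phases and five controlled classes on which PI takes at least $2^{S/4-1}-1$ iterations.

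## 1. Introduction

An admission controller watches a finite queue and decides, at each arrival, whether the reward of the job justifies the congestion it will cause. Since Miller (1969), the standard way to compute an optimal rule has been the policy iteration algorithm of Howard (1960).

The speed of PI matters for learning. The algorithm UCRL-AC of Weber, Bušić and Zhu (2024) solves one admission control problem per episode. Its regret bound $O(S\log T+\sqrt{mT\log T})$ needs the exact optimal policy that PI returns. With value iteration, their bound can be exponential in $S$. They observe about four iterations of PI in experiments, but can guarantee only $(m+1)^S$, and they point out that the convergence speed of PI is unknown.

We answer this question for all birth-and-death processes, and we show that the answer fails in the smallest quasi-birth-and-death extension.

### 1.1 Related work

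For general Markov decision processes (MDPs), the bound of Mansour and Singh (1999) saves only a factor linear in the number of states over enumerating all policies. PI is strongly polynomial for a fixed discount factor (Ye, 2011; Hansen et al., 2013; Scherrer, 2016), but these bounds diverge as the factor tends to one. Akian and Gaubert (2013) treat the average reward when the return times to some state are bounded under all policies. In an overloaded queue they can be exponential in $S$.

Madani (2002) used the link between PI and Newton's method to obtain polynomial bounds on special graphs. He also bounded modified algorithms on MDPs whose linear program has two variables per inequality. A birth-and-death constraint has three.

Exponential lower bounds are due to Friedmann (2009) for games, Fearnley (2010) for total and average reward, Hollanders et al. (2012) for discounted reward, and Zhong and Ye (2026) for deterministic MDPs. Canavoi et al. (2012) showed that Friedmann's games are simple according to most directed width measures. We know of no earlier exponential bound for a queue. Two of our lower bounds use an idea of Friedmann and Fearnley: a valuable switch is postponed by a stream of worthless switches that look more attractive.

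For skip-free processes, the optimality equations can be solved recursively once the gain is guessed (Wijngaard and Stidham, 1986). Collins (2015) turns this recursion into an algorithm, different from PI, and proves finite convergence. We use the same recursion as a tool for analysing PI itself.

### 1.2 Contributions

(i) On any birth-and-death MDP with $N$ state-action pairs, PI stops within $3N^2$ iterations, for the average and the discounted criteria (Theorem 4.1).

(ii) The order $N^2$ is attained (Theorem 4.2).

(iii) For admission control, the bound becomes $S+mS(S+1)/2$. Planning in UCRL-AC is therefore strongly polynomial. A single-class $M/M/1/S$ queue can already require $S-1$ iterations (Theorem 4.3).

(iv) With two phases per queue length, PI can be exponential, even for admission control with a constant service rate and data of polynomial bit size (Theorem 5.1).

Sections 2 and 3 define the models and the algorithm. Section 4 treats one phase and Section 5 treats two. Section 6 lists what remains open. The proofs are in the appendices.

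## 2. Problem Formulation

### 2.1 Admission Control Problem

A queue holds at most $S$ jobs. With $s\ge1$ jobs present, a departure occurs at rate $\mu(s)>0$. With $s<S$ jobs present, class $i\in\{0,\dots,m\}$ arrives at rate $\lambda^{(i)}(s)\ge0$ and pays an expected reward $r^{(i)}(s)\in\mathbb R$ if admitted.

Class $0$ is background traffic and is always admitted. An action is the set of other classes that are admitted. Classes of rate zero are ignored. We assume no monotonicity. The model contains the $M/M/c/S$ queue of Feinberg and Yang (2011), and the optimistic models with state-dependent rates that UCRL-AC solves.

In the **two-phase** problem, the state is the queue length together with a phase in $\{0,1\}$, and arrival rates and rewards may depend on both. Each admission draws a new phase, from a law that depends on the class and the state. Each departure resets the phase to $0$.

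### 2.2 Birth-and-Death Process

A birth-and-death MDP has states $0,\dots,S$ and finite action sets $\mathcal A_s$. We write $N=\sum_s|\mathcal A_s|$. Action $a$ in state $s$ has a birth rate $\lambda(s,a)\ge0$, a death rate $\mu(s,a)\ge0$ and a reward rate $R(s,a)$, with $\lambda(S,\cdot)=\mu(0,\cdot)=0$. This covers admission, pricing and service rate control, separately or jointly.

For the average criterion we assume $\mu(s,a)>0$ when $s\ge1$, so that every policy is unichain. The discounted criterion needs no assumption.

## 3. Background

### 3.1 Bellman Equation

Let $Z^\pi$ be the generator of a policy $\pi$ and $R^\pi$ its reward vector. Its gain $\rho^\pi$ and bias $h^\pi$, and its value $V^\pi$ at discount rate $\beta>0$, solve

$$\rho^\pi\mathbf 1=R^\pi+Z^\pi h^\pi,\qquad \beta V^\pi=R^\pi+Z^\pi V^\pi. \tag{1}$$

Depending on the criterion, the *advantage* of action $a$ in state $s$ is

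$$A^\pi(s,a)=R(s,a)+(Z^ah^\pi)(s)-\rho^\pi\quad\text{or}\quad R(s,a)+(Z^aV^\pi)(s)-\beta V^\pi(s).$$

It vanishes for $a=\pi(s)$. If no advantage is positive, then $\pi$ satisfies the Bellman equation and is optimal. Discrete time with transition matrix $P$ is included: take $Z=P-I$ for the average reward, and $Z=(1-\beta)(P-I)$ for the discount factor $1-\beta$.

### 3.2 Policy Iteration

PI chooses $\pi_{k+1}(s)\in\arg\max_aA^{\pi_k}(s,a)$ in every state, with arbitrary tie-breaking. In admission control, it admits class $i$ in state $x$ when

$$r^{(i)}(x)+\mathbb E[h^{\pi_k}(x')]-h^{\pi_k}(x) \tag{2}$$

is positive and refuses it when (2) is negative. Here $x'$ is the state after admission.

More generally, a *switch-all run* is a sequence of policies with $A^{\pi_k}(s,\pi_{k+1}(s))\ge0$ for all $s$, strictly whenever $s$ has an action of positive advantage. Its *length* is the first $k$ for which $\pi_k$ satisfies the Bellman equation. From then on the solution of (1) stays the same, so PI with a fixed tie-breaking rule changes its policy at most once more.

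We use two standard facts.

* **Monotonicity.** Along a run, $\rho^{\pi_k}$ is non-decreasing in the average case, and so is every coordinate of $V^{\pi_k}$ in the discounted case.
* **Vanishing discount.** With $\rho=\beta V(0)$ and $h=V-V(0)\mathbf 1$, the discounted equation reads $\rho\mathbf 1+\beta h=R^\pi+Z^\pi h$. At $\beta=0$ this is the nonsingular average-reward system. A finite average-reward run of PI without ties is therefore also a discounted run for all small $\beta$, as in Hollanders et al. (2012).

## 4. Iteration Bounds for One Phase

**Theorem 4.1.** *On a birth-and-death MDP, every switch-all run has length at most $3N^2$. This holds for the average criterion and for every discount rate $\beta>0$.*

The proof cuts the chain below a state $s$. The part above the cut sees the rest through a single number, which is $\rho^{\pi_k}$ or $V^{\pi_k}(s-1)$, and this number never decreases. A convexity argument shows that the best action at $s$, as a function of that number, changes only $O(|\mathcal A_s|)$ times. Between two changes, PI repairs the policy from the top state downwards in at most $N$ iterations.

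Both factors of $N$ are needed.

**Theorem 4.2.** *For every even $n\ge2$, there is a birth-and-death MDP with $N=10n+2$ on which PI has a run of length at least $n^2$, for the average criterion and for all sufficiently small $\beta$.*

Admission control has $2^m$ actions per state, but its structure gives a direct bound.

**Theorem 4.3.** *Consider one-phase admission control under the average criterion.*

*(i) Every run of PI has length at most $S+mS(S+1)/2$.*

*(ii) For every $S\ge2$, there is a single-class $M/M/1/S$ queue with an increasing holding cost on which PI, started from the policy that refuses all jobs, has length at least $S-1$.*

One iteration costs $O(mS)$ arithmetic operations (Weber et al., 2024, Section 5). Each episode of UCRL-AC therefore plans in $O(m^2S^3)$ operations, whatever the load. The algorithm is unchanged, so it keeps the regret bound of its PI version.

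## 5. An Exponential Lower Bound for Two Phases

**Theorem 5.1.** *For every $n\ge2$, there is a two-phase admission control problem with buffer size $S=4n+4$, service rate $1$, five controlled classes and rational data of $O(n^2)$ bits each, on which PI has length at least $2^n-1$. The run starts from the policy that refuses all controlled jobs, and it meets no ties in its first $2^n-1$ iterations. The statement holds for the average criterion and for every $\beta\le2^{-Cn^3}$, where $C$ is an absolute constant.*

The transition graph has bandwidth at most three, and hence treewidth at most three. Small treewidth makes each iteration cheap (Asadi et al., 2020), but by Theorem 5.1 it does not keep their number polynomial.

With two phases, a cut also transmits the difference of two biases, and this difference need not be monotone. We describe the resulting dynamics by an abstract device.

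**Definition 5.2 (Cascade).** Let $K=24$. A cascade has stages $t=0,\dots,L-1$ and a constant $\eta$ with $0<\eta K^L<1/2$. Each stage has finitely many affine functions, called *lines*, with positive weights and slopes in $[-4,4]$. One line per stage is mandatory and the others are optional. A *configuration* selects a set of optional lines. It is evaluated by solving

$$x_L=\eta\theta,\qquad x_t=\frac{\sum_f w_f\,f(x_{t+1})}{\sum_f w_f}\quad(t<L),\qquad \theta=\sum_{t=0}^LK^tx_t, \tag{3}$$

where $f$ ranges over the mandatory and selected lines of stage $t$. Its *update* selects the optional lines with $f(x_{t+1})>x_t$. A configuration is *regular* if (3) has a unique solution and none of these comparisons is a tie.

Theorem 5.1 follows from the next two propositions.

**Proposition 5.3 (A cascade can count).** *For $n\ge2$, there is a cascade with $L=2n+1$, at most five optional lines per stage and data of $O(n)$ bits, with the following property. It has distinct configurations $C_0=\emptyset,C_1,\dots,C_{2^n-1}$ such that, for $k<2^n-1$, $C_k$ is regular and its update is $C_{k+1}$.*

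The lower $n$ stages store the binary digits of $k$, which determine $\theta$. The upper stages fold $\theta$ repeatedly, as an iterated tent map does, and produce a tiny clock signal that changes sign at every iteration. The clock postpones the switch of every zero digit except the lowest one. The geometric weights in (3) play the same role as in the cube of Klee and Minty (1972).

**Proposition 5.4 (A queue can simulate a cascade).** *Consider a cascade with at most five optional lines per stage and data of $O(L)$ bits. There is a two-phase admission control problem with $S=2L+2$, service rate $1$, five controlled classes and data of $O(L^2)$ bits, whose policies are the configurations. At every regular configuration, PI performs the update without ties. This holds for the average criterion and for $\beta\le2^{-CL^3}$, where $C$ is an absolute constant.*

## 6. Conclusion and Future Work

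The worst case of PI is quadratic on birth-and-death processes and exponential as soon as a second phase is allowed.

Two questions remain. For one-phase admission control with fixed $m$, our bounds leave the order between $S$ and $S^2$, because the example of Theorem 4.2 also controls the death rates. Also, the instance of Theorem 5.1 has rates that depend on the queue length and a phase that reacts to admissions. We do not know whether PI is polynomial when the phase is an exogenous two-state environment.

## Appendix A. Upper Bounds

### A.1 Scores

We define a *score* $g_{s,a}:\mathbb R\to\mathbb R$ for each state-action pair by downward recursion, with $\phi_{S+1}=0$ and $\phi_s=\max_ag_{s,a}$. Each policy $\pi$ also determines the point $y_s^\pi$ at which the scores of state $s$ are read.

*Average criterion.* Let $\bar\mu(s,a)=\mu(s,a)$ for $s\ge1$, and $\bar\mu(0,a)=1$. Put

$$g_{s,a}(y)=\frac{R(s,a)-y+\lambda(s,a)\phi_{s+1}(y)}{\bar\mu(s,a)},\qquad y_s^\pi=\rho^\pi.$$

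By induction, every $\phi_s$ is convex and non-increasing.

*Discounted criterion.* Put $y_s^\pi=V^\pi(s-1)$ for $s\ge1$, and $y_0^\pi=0$. Suppose that $\phi_{s+1}$ is convex, non-decreasing and 1-Lipschitz. Let

$$\Gamma_a(y,x)=R(s,a)+\mu(s,a)(y-x)+\lambda(s,a)\big(\phi_{s+1}(x)-x\big)-\beta x.$$

This function decreases in $x$ with slope at most $-\beta$. Let $g_{s,a}(y)$ be its unique zero.

The function $g_{s,a}$ is convex, because its epigraph is the convex set $\{\Gamma_a\le0\}$. It is non-decreasing, because $\Gamma_a$ is non-decreasing in $y$. It is 1-Lipschitz, because $\Gamma_a(y+t,x+t)\le\Gamma_a(y,x)$ for $t\ge0$. So $\phi_s$ has the same three properties and the recursion continues.

### A.2 Lemmas

**Lemma A.1.** *Suppose that $\pi(j)$ maximizes $g_{j,\cdot}(y_j^\pi)$ for every $j>s$. Then $A^\pi(s,a)$ has the same sign as $g_{s,a}(y_s^\pi)-g_{s,\pi(s)}(y_s^\pi)$.*

*Proof.* For the average criterion, put $z_s=h^\pi(s)-h^\pi(s-1)$ for $1\le s\le S$, and $z_0=z_{S+1}=0$. If $z_{s+1}=\phi_{s+1}(\rho^\pi)$, then

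$$A^\pi(s,a)=\bar\mu(s,a)\big(g_{s,a}(\rho^\pi)-z_s\big). \tag{4}$$

Taking $a=\pi(s)$ gives $z_s=g_{s,\pi(s)}(\rho^\pi)$, which proves the claim at $s$. If moreover $\pi(s)$ is a maximizer, then $z_s=\phi_s(\rho^\pi)$. Downward induction from $s=S$ concludes.

For the discounted criterion, suppose that $s=S$ or $V^\pi(s+1)=\phi_{s+1}(V^\pi(s))$. Then $A^\pi(s,a)=\Gamma_a(y_s^\pi,V^\pi(s))$, which has the sign of $g_{s,a}(y_s^\pi)-V^\pi(s)$. The same induction applies. ∎

**Lemma A.2.** *Each $\mathcal A_s$ has a total order $\prec$ such that, for $a\prec b$, the sets $\{g_{s,a}\ge g_{s,b}\}$ and $\{g_{s,a}>g_{s,b}\}$ are intervals.*

*Proof.* We drop $s$ from the notation. For the average criterion, order the actions by increasing $\lambda_a/\bar\mu_a$. Then $g_b-g_a$ is an affine function plus a non-negative multiple of $\phi_{s+1}$, so it is convex.

For the discounted criterion, order them by increasing $\lambda_a/\mu_a$, taken to be $+\infty$ when $\mu_a=0$. If $\mu_a=0$, then $\mu_b=0$ and both scores are constant. Otherwise,

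$$J(x)=\Gamma_b(y,x)-\frac{\mu_b}{\mu_a}\Gamma_a(y,x)$$

does not depend on $y$. It is convex, since the coefficient of $\phi_{s+1}$ is $\lambda_b-\mu_b\lambda_a/\mu_a\ge0$. The sign of $g_b(y)-g_a(y)$ is that of $\Gamma_b(y,g_a(y))=J(g_a(y))$. The two sets are thus the preimages of the intervals $\{J\le0\}$ and $\{J<0\}$ under the monotone map $g_a$. ∎

Fix a switch-all run. By monotonicity, $y_s^k:=y_s^{\pi_k}$ is non-decreasing in $k$. It therefore enters a given interval at most once and leaves it at most once.

Let $O_s^k=\arg\max_ag_{s,a}(y_s^k)$. We say that state $s$ has a *loss* at step $k$ if $O_s^k\not\subseteq O_s^{k+1}$. The next lemma is a version, allowing ties, of the order-two bound of Davenport and Schinzel (1965).

**Lemma A.3.** *State $s$ has at most $2(|\mathcal A_s|-1)$ losses.*

*Proof.* By Lemma A.2, the sets

$$I_a=\bigcap_{b\succ a}\{g_{s,a}\ge g_{s,b}\},\qquad I_a'=\bigcap_{b\succ a}\{g_{s,a}>g_{s,b}\}$$

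are intervals. At a loss, take $a\in O_s^k\setminus O_s^{k+1}$, and let $b$ be the last element of $O_s^{k+1}$ for $\prec$. If $a\prec b$, the sequence $(y_s^k)_k$ leaves $I_a$ at this step. If $b\prec a$, it enters $I_b'$. Each of these events occurs at most once per action, and never for the last action of $\mathcal A_s$. ∎

### A.3 Proofs

Define the *front* $f_k$ as the largest $s$ with $\pi_k(s)\notin O_s^k$, and put $f_k=-1$ if there is none. Lemma A.1 gives three facts.

* (a) $\pi_k$ satisfies the Bellman equation if and only if $f_k=-1$.
* (b) If $s>f_k$, then $\pi_{k+1}(s)\in O_s^k$, because all other actions have negative advantage.
* (c) If $s=f_k\ge0$, then $\pi_{k+1}(s)$ has a strictly larger score at $y_s^k$ than $\pi_k(s)$.

**Proof of Theorem 4.1.** Put $n_s=|\mathcal A_s|-1$ and $D=\sum_sn_s\le N-1$. When $f_k=s\ge0$, let

$$\Psi_k=\sum_{j<s}n_j+\#\big\{b:\ g_{s,b}(y_s^k)>g_{s,\pi_k(s)}(y_s^k)\big\}\in[1,D].$$

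When $f_k=-1$, let $\Psi_k=0$.

Let $c_k$ count the triples $(s,a,b)$ for which $g_{s,b}>g_{s,a}$ holds at $y_s^{k+1}$ but not at $y_s^k$. By Lemma A.2, each triple is counted at most once over the whole run. Hence $\sum_kc_k\le\sum_sn_s(n_s+1)\le D^2+D$.

Consider a step with $f_k\ge0$ at which no state has a loss. By (b), $f_{k+1}\le f_k$. If $f_{k+1}<f_k$, then $\Psi_{k+1}\le\Psi_k-1$. If $f_{k+1}=f_k$, then (c) gives $\Psi_{k+1}\le\Psi_k-1+c_k$.

At a step with $f_k\ge0$ and a loss, $\Psi_{k+1}\le D\le\Psi_k-1+D$. By Lemma A.3 there are at most $2D$ such steps.

Summing these inequalities and using (a), the length is at most

$$\Psi_0+2D^2+\sum_kc_k\le3D^2+2D\le3N^2.\qquad∎$$

**Proof of Theorem 4.3(i).** Here $\bar\mu$ does not depend on the action. By (4), PI picks a score maximizer at the front. Together with (b), this gives $\pi_{k+1}(s)\in O_s^k$ for all $s\ge f_k$. So when $f_k\ge0$, either $f_{k+1}\le f_k-1$, or the state $s=f_{k+1}$ has a loss. In the second case $f_{k+1}\le f_k-1+(s+1)$.

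For $s<S$, consider the $m$ numbers $\lambda^{(i)}(s)\big(r^{(i)}(s)+\phi_{s+1}(\rho^{\pi_k})\big)$. The set $O_s^k$ consists of the actions that admit every class whose number is positive and no class whose number is negative. These numbers are non-increasing in $k$, so a loss requires one of them to become negative. State $s$ thus has at most $m$ losses.

Since $f_0\le S-1$ and $f_k\ge-1$, summation bounds the length by $S+m\sum_{s<S}(s+1)$. ∎

## Appendix B. A Quadratic Run

**Proof of Theorem 4.2.** Put $\xi=8^{-n}/(8n)$ and $\omega=\xi^{n+1}/(7n)$. The chain consists of a *hub* with an *arm* of $2n+1$ states on each side. It depends on a small parameter $\varepsilon>0$.

*The arms.* For an arm state, let $z$ be its bias minus the bias of its neighbour on the hub side. Let $z'$ be the same quantity for the next state outwards, with $z'=0$ at the far end.

Take an action with inward rate $1/(t+\varepsilon)$, outward rate $\alpha/(t+\varepsilon)$ (zero at the far end) and reward rate $c/(t+\varepsilon)$. For this action, equation (1) reads

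$$z=\alpha z'+c-(t+\varepsilon)\rho.$$

The advantage of any such action has the sign of its right side minus the current $z$. We specify each action by its right side at $\varepsilon=0$. From the far end inwards, each arm contains:

* *triggers* $i=1,\dots,n$, with actions *on*, $z'+8^{-i}(i+\frac12-\rho)$, and *off*, $z'$;
* *relays* $i=1,\dots,n$, with actions *open*, $z'-\xi$, and *shut*, $\alpha_iz'$;
* one state with the single action $z'-\rho$ in the right arm, and $z'/2-\rho$ in the left arm.

In the right arm, $\alpha_i=\xi$. In the left arm, $\alpha_i=4\xi$ for even $i$ and $\alpha_i=\xi/4$ for odd $i$. We write the last value of $z$ as $u-\rho$ on the right and $w-\rho$ on the left.

*The hub.* Its actions are the pairs $(j,q)$ with $1\le j\le n$ and $q\in\{\frac13,\frac23\}$. The birth rate, death rate and reward rate of $(j,q)$ are $q$, $1-q$ and $j$, each multiplied by $\omega^j/\varepsilon$. In total, $N=10n+2$.

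Multiply the hub equation and the hub advantages by $\varepsilon$, and set $\varepsilon=0$. If the hub uses $(j,q)$, then

$$\rho=j+qu+(1-q)w, \tag{5}$$

and the scaled advantage of $(j',q')$ is

$$\omega^{j'}\big(j'-j+(q'-q)(u-w)\big). \tag{6}$$

Since $u$ and $w$ are affine and non-increasing in $\rho$, the limiting system is nonsingular. We exhibit a run without ties at $\varepsilon=0$. By continuity it persists for small $\varepsilon>0$, and then for small $\beta$.

*The policies.* Both arms use the same action names, as follows.

| Policy | Triggers on | Relays open | Hub |
|---|---|---|---|
| $\mathrm{start}_j$, $j\ge2$ | $i\ge j-1$ | all | $(j,\frac23)$ |
| $\pi_{j,p}$, $0\le p\le n$ | $i\ge j$ | $i\le p$ | $(j,\frac13)$ for even $p$, $(j,\frac23)$ for odd $p$ |
| $\mathrm{end}_j$ | $i\ge j$ | all | $(j,\frac23)$ |

We claim that PI follows $\mathrm{start}_j\to\pi_{j,0}\to\dots\to\pi_{j,n}\to\mathrm{end}_j\to\mathrm{start}_{j+1}$. The run from $\pi_{1,0}$ to $\mathrm{end}_n$ then has more than $n^2$ steps.

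*Evaluation.* Suppose that $|\rho-j|\le\frac14$, and let $g$ be the value of $z$ at the last trigger. We use $\sum_{d\ge0}8^{-d}(d+\frac34)<1.1$.

* In $\pi_{j,p}$, we have $8^{-j}/4\le g<1.1\cdot8^{-j}$, so $g-p\xi\ge2\xi$. Then $u=(g-p\xi)\xi^{n-p}$. Moreover $w=u/2$ for even $p$ and $w=2u$ for odd $p$. The same holds in $\mathrm{end}_j$ with $p=n$.
* In $\mathrm{start}_j$, we have $-6\cdot8^{-j}\le g<0$, $u=g-n\xi$ and $w=u/2>u$.

In all cases $|u|,|w|<\frac15$ and $|u-w|\ge\xi^{n+1}/2$. The right side of (5) thus maps $[j-\frac14,j+\frac14]$ into itself, and the solution $\rho$ does lie in this interval.

*Improvement in the arms.* Trigger $i$ prefers *on* exactly when $i\ge j$. A relay prefers *open* if $z'\ge2\xi$, and *shut* if $z'\le\xi$. In $\mathrm{start}_j$ all relay inputs are negative, so all relays shut. When the triggers $i\ge j$ are on and the first $p$ relays are open, the relays $i\le p+1$ have input at least $2\xi$. The others have input at most $4\xi g<\xi$. So the arms move as claimed.

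*Improvement at the hub.* By (6), the scaled advantage is negative for $j'<j$. For $j'>j$ it lies in $[\omega^{j'}/2,\ n\omega^{j'}]$.

In $\mathrm{start}_j$ and $\pi_{j,p}$, the other action with $j'=j$ has scaled advantage $\omega^j|u-w|/3>n\omega^{j+1}$, so PI takes it. In $\mathrm{end}_j$ that action has negative advantage. Since $n\omega<\frac12$ and $u>w$, PI then takes $(j+1,\frac23)$ if $j<n$. ∎

## Appendix C. A Linear Run in an M/M/1/S Queue

**Proof of Theorem 4.3(ii).** Take arrival rate $4$, service rate $1$, immediate reward $1$, and a cost $\frac124^{-S}e^{3t/4}$ for a wait of length $t$. The wait behind $s$ jobs is a sum of $s$ unit exponentials. Hence $r(s)=1-c(s)$ with $c(s)=\frac124^{s-S}$.

Let policy $M$ admit exactly when $s<M$, and write its gain as $1-\ell_M$. Then

$$\ell_M=\frac{3+\frac25\,4^{-S}(16^M-1)}{4^{M+1}-1}.$$

In particular $\ell_0=1$, and for $M\ge1$,

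$$0.75\cdot4^{-M}+0.1\cdot4^{M-S}\le\ell_M\le0.8\cdot4^{-M}+0.11\cdot4^{M-S}. \tag{7}$$

We compute (2) under policy $M$. For $s\ge M$, equation (1) at $s+1$ gives $h(s)-h(s+1)=1-\ell_M$, so (2) equals $\ell_M-c(s)$. For $s<M$, summing equations (1) over the states $j\le s$ with weights $4^j$ gives

$$4^{s+1}\big(r(s)+h(s+1)-h(s)\big)=(\ell_s-\ell_M)\sum_{j\le s}4^j.$$

Now let $1\le M\le S/2$ and $M'=S-M+1$. We apply (7) twice.

* We have $c(S-M)<\ell_M<c(S-M+1)$, and $\ell_s>\ell_M$ for $s<M$. So PI maps $M$ to $M'$.
* We have $0.4\le4^M\ell_{M'}\le0.64$. On the other hand, $4^M\ell_s\ge0.75$ for $s\le M$, $4^M\ell_s\le0.31$ for $M<s<M'$, and $4^Mc(s)\ge2$ for $s\ge M'$. So PI maps $M'$ to $M+1$.

Finally, PI maps $0$ to $S$. The run $0,S,2,S-1,3,\dots$ meets no ties and visits every threshold in $\{2,\dots,S\}$. ∎

## Appendix D. The Counting Cascade

This appendix proves Proposition 5.3.

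### D.1 Construction

A *switch* between two lines $f^+$ and $f^-$ consists of the mandatory line $f^+$ and the optional line $2f^--f^+$, both of weight one. In position $+$ the optional line is not selected, and the switch contributes $f^+$ with weight $\omega_+=1$. In position $-$ it contributes $f^-$ with weight $\omega_-=2$. A switch that is alone in its stage is updated to the position whose line is larger.

Put $\gamma=K^{-3n}$ and $\eta=\gamma^2$. Let $a_n=K^n$, and for $1\le j<n$ let

$$a_j=K^j+3\cdot4^{-j},\qquad \tau_j=16\cdot4^{-j},\qquad W_j=\frac1{\gamma\eta\tau_j}.$$

*Clock stages.*

* Stage $2n$ has the single line $-x-\eta a_n$.
* Stage $n+j$, for $1\le j<n$, is a switch between the lines $\pm x-\eta a_j$.
* Stage $n$ is a switch between the lines $\pm x-1$.

*Counter stages.* Stage $j<n$ has a switch between the lines

$$D^\sigma(x)=1+(1+\gamma)(\sigma x-1),\qquad\sigma=\pm1.$$

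If $j\ge1$, it also has four optional *fast* lines

$$F^{\sigma,\pm}(x)=-1+(1\pm\gamma)(\sigma x-1),\qquad\text{of weight }\omega_\sigma W_j.$$

All slopes lie in $[-4,4]$, all data have $O(n)$ bits, and $\eta K^L<1/2$.

*Configurations.* For $0\le k<2^n$ and $0\le j\le n$, let $b_j(k)=1$ if the $j$th binary digit of $k$ is one, and $b_j(k)=-1$ otherwise. Thus $b_n(k)=-1$. Put

$$\theta_k=\sum_{j=0}^nK^jb_j(k),\qquad s_j(k)=(-1)^k\prod_{i=j+1}^nb_i(k),\qquad k^-=\max(k-1,0).$$

Let $\nu$ be the number of trailing zeros of $k$, with $\nu=n$ for $k=0$.

In $C_k$, the clock stage $n+j$, for $0\le j<n$, is in position $b_{j+1}(k^-)b_j(k^-)$. With $\sigma=b_{j+1}(k)$, the counter stage $j$ is in one of three modes.

* **Cleared**, if $j<\nu$. The switch is in position $-\sigma$ and no fast line is selected.
* **Set**, if $b_j(k)=1$. The switch is in position $\sigma$ and no fast line is selected.
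* **Held**, if $j>\nu$ and $b_j(k)=-1$. The switch is in position $\sigma$. If $k\equiv1\pmod{2^{j+1}}$, both lines $F^{\sigma,\pm}$ are selected. Otherwise only $F^{\sigma,-s_j(k)}$ is selected.

In $C_0$ every switch is in position $+$ and no fast line is selected, so $C_0=\emptyset$. The modes determine $k$, so the configurations are distinct.

Fix $k<2^n-1$, and let $\ell<n$ be the index of its lowest zero digit. We take any $\theta$ with $|\theta-\theta_k|\le4^{-n}$ and compute the $x_t$ from the first two equations of (3). Section D.3 shows that the solution of (3) is such a $\theta$.

### D.2 The Clock

For $0\le j<n$, let

$$u_j(k)=\theta_k-\sum_{i=j+1}^na_ib_i(k)=\sum_{i\le j}K^ib_i(k)-3\sum_{j<i<n}4^{-i}b_i(k).$$

Since $K^j-\sum_{i<j}K^i\ge1$ and $3\sum_{i=1}^{n-1}4^{-i}=1-4^{1-n}$,

$$b_j(k)\,u_j(k)\ge4^{1-n}. \tag{8}$$

By downward induction on $j$, the input of stage $n+j$ is

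$$x_{n+j+1}=\eta\,b_{j+1}(k^-)\big(u_j(k^-)+\theta-\theta_{k^-}\big).$$

The output of the clock is therefore

$$x_n=-1+\eta\chi,\qquad\chi=b_0(k^-)\big(u_0(k^-)+\theta-\theta_{k^-}\big).$$

In particular $|\chi|\le K^n$, and $|x_t|\le2\eta K^n$ for $t>n$.

*The clock stages move to their positions in $C_{k+1}$.* The new position of stage $n+j$ is the sign of its input.

* If $k=0$ or $j\ge\nu$, then $k^-$ and $k$ have the same digits above $j$. The bracket equals $u_j(k)+\theta-\theta_k$, which has sign $b_j(k)$ by (8).
* Otherwise $b_j(k-1)=1$ and $\theta>\theta_{k-1}$, so the bracket is positive. In this case $b_{j+1}(k-1)=-b_{j+1}(k)$ and $b_j(k)=-1$.

In both cases the input is nonzero and has sign $b_{j+1}(k)b_j(k)$, as required.

*The signal $\chi$ alternates, and its size reveals $\ell$.* If $k\ge2$ is even, then $b_0(k-1)=1$ and $\theta_k-\theta_{k-1}\ge2K-2$, so

$$\chi\ge45. \tag{9}$$

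If $k$ is odd, then $\chi=-(u_0(k)+\theta-\theta_k)$, where

$$u_0(k)=4^{1-n}+6\sum_{i<n:\ b_i(k)=-1}4^{-i}\ \in\ \big[6\cdot4^{-\ell},\ 8\cdot4^{-\ell}\big]. \tag{10}$$

### D.3 Evaluation of the Counter

Write $b_j=b_j(k)$, $\delta_j=x_j-b_j$ and $y_j=b_{j+1}\delta_{j+1}$. Then $\delta_n=\eta\chi$. With $\sigma=b_{j+1}$, the lines of stage $j$ take the following values at $x_{j+1}$:

$$D^\sigma=1+(1+\gamma)y_j,\qquad D^{-\sigma}=-1-2\gamma-(1+\gamma)y_j,\qquad F^{\sigma,\pm}=-1+(1\pm\gamma)y_j. \tag{11}$$

*Stages $j\ge\nu$.* A set stage has $|\delta_j-y_j|=\gamma|y_j|$. In a held stage, $D^\sigma$ has relative weight at most $1/W_j$, so $|\delta_j-y_j|\le\gamma|y_j|+2/W_j$.

As long as $|y_j|\le2\eta K^n$, both errors are at most $3\gamma\eta K^n$. Since $3n\gamma K^n\le4^{-n}$, downward induction gives

$$\Big|y_j-\eta\chi\prod_{i=j+1}^nb_i\Big|\le\eta\,4^{-n}\quad\text{and}\quad|y_j|\le2\eta K^n\le\frac\gamma4 \tag{12}$$

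for every counter stage $j\ge\nu-1$. It also gives $|\delta_j|\le2\eta K^n$ for $\nu\le j\le n$.

*Stages $j<\nu$.* These are cleared, so $\delta_j=-2\gamma-(1+\gamma)y_j$. By (12), $\delta_{\nu-1}\in[-3\gamma,-\gamma]$. For $j<\nu-1$ we have $y_j=-\delta_{j+1}$. By induction,

$$-3\gamma(\nu-j)\le\delta_j<0\quad\text{and}\quad y_j\ge-\gamma/4\qquad(j<\nu). \tag{13}$$

*The last equation of (3).* All $|\delta_j|$ are at most $3n\gamma$. Hence

$$\Big|\sum_{t=0}^LK^tx_t-\theta_k\Big|\le6n\gamma K^n+4\eta K^{3n+1}<4^{-n}.$$

The affine map $\theta\mapsto\sum_tK^tx_t$ thus sends $[\theta_k-4^{-n},\theta_k+4^{-n}]$ into its interior. Its slope is less than one in absolute value, and its unique fixed point lies in this interval. So (3) has a unique solution, and all the estimates above apply to it.

### D.4 Update of the Counter

Fix $j<n$ and let $\sigma=b_{j+1}$. The output $x_j$ is within $0.1$ of $b_j=\pm1$. The optional line of the switch takes the value $-3(1+\gamma)x_{j+1}-\gamma$, which is within $0.1$ of $-3\sigma$. So the switch moves to position $\sigma$. The lines $F^{-\sigma,\pm}$ are within $0.1$ of $-3$ and are not selected.

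It remains to examine the two lines $F^{\sigma,\pm}$ for $j\ge1$.

*Set stage.* Both lines are close to $-1$ and $x_j$ is close to $1$. Neither is selected.

*Cleared stage.* By (11) and (13), $F^{\sigma,\pm}-x_j=2\gamma+(2+\gamma\pm\gamma)y_j>0$. Both are selected.

*Held stage.* Here $k\ge1$. By (9), (10) and (12), $y_j$ is nonzero and has sign $s_j(k)$. The lower of the two lines is therefore $F^{\sigma,-s_j(k)}$. It is selected in $C_k$ and is strictly the smallest of the values in (11) that are averaged in $x_j$, so the update drops it.

The upper line is $F^{\sigma,s_j(k)}$. Whether or not it is currently selected, its excess over $x_j$ has the sign of

$$W_j\big(F^{\sigma,s_j(k)}-F^{\sigma,-s_j(k)}\big)+F^{\sigma,s_j(k)}-D^\sigma=\frac{2|y_j|}{\eta\tau_j}-2+\gamma(|y_j|-y_j).$$

This is positive if $|y_j|>\eta\tau_j$, and negative if $|y_j|\le\frac34\eta\tau_j$. There are three cases.

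* If $k$ is even, then $\ell=0<j$. By (9) and (12), $|y_j|/\eta\ge44>\tau_j$.
* If $k$ is odd and $j>\ell$, then (10) and (12) give $|y_j|/\eta\ge23\cdot4^{-j}>\tau_j$.
* If $k$ is odd and $j=\ell$, they give $|y_j|/\eta\le9\cdot4^{-j}<\frac34\tau_j$.

So the upper line is selected exactly when $j>\ell$.

*Comparison with $C_{k+1}$.* Passing from $k$ to $k+1$ flips the digits $0,\dots,\ell$ and no others.

* A stage $j<\ell$ is set. It moves to position $b_{j+1}(k)=-b_{j+1}(k+1)$ with no fast line, so it becomes cleared.
* Stage $\ell$ is held if $\ell\ge1$, and has no fast lines if $\ell=0$. In both cases it moves to position $b_{\ell+1}(k+1)$ with no fast line, so it becomes set.
* A set stage $j>\ell$ stays set.
* A cleared stage $j>\ell$ becomes held with both lines. This agrees with $k+1\equiv1\pmod{2^{j+1}}$.
* A held stage $j>\ell$ ends with the single line $F^{\sigma,s_j(k)}=F^{\sigma,-s_j(k+1)}$. This agrees with $k+1\not\equiv1\pmod{2^{j+1}}$.

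The update of $C_k$ is therefore $C_{k+1}$, and every comparison was strict. ∎

## Appendix E. From a Cascade to a Queue

**Proof of Proposition 5.4.**

*The queue.* Queue length $2t+1$, for $0\le t\le L$, has the states $Q_t$ (phase 0) and $P_t$ (phase 1). Queue length $2t+2$, for $-1\le t\le L$, has the state $H_t$ (phase 0). If $0\le t<L$, it also has the state $G_t$ (phase 1). Thus $H_{-1}$ is the empty queue and $H_L$ the full one, and phase 1 never occurs at these two lengths.

Departures occur at rate $1$ and reset the phase. They lead from $P_t$ and $Q_t$ to $H_{t-1}$, and from $G_t$ and $H_t$ to $Q_t$.

Let $\varepsilon>0$, and define $\alpha>0$ by $2\alpha+2=1/(\eta K^L)$. Outside the states $G_t$ there are only background arrivals, with reward zero:

| State | Rate | Next state |
|---|---|---|
| $H_t$, $t<L$ | $1$ | $P_{t+1}$ or $Q_{t+1}$, with probability $\frac12$ each |
| $Q_t$, $t<L$ | $1$ | $H_t$ |
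| $P_t$, $t<L$ | $1/2$ | $G_t$ |
| $Q_L$ | $1/\varepsilon$ | $H_L$ |
| $P_L$ | $\alpha$ | $H_L$ |

State $G_t$ has one class for each line $f(x)=px+c$ of stage $t$, and the mandatory line gives the background class. The class of $f$ has rate $w_f/\varepsilon$ and reward $6K^tc$. Admitting it leads to $P_{t+1}$ with probability $(4+p)/8$, and to $Q_{t+1}$ otherwise.

Policies correspond to configurations. Every policy is unichain, since departures can always empty the queue.

*The limiting equations.* In (1), write $\rho=\varepsilon\theta$ and normalize $h(H_{-1})=0$. Use the equation at $H_L$ to substitute $h(H_L)=h(Q_L)-\varepsilon\theta$, and multiply the equations at the states $G_t$ by $\varepsilon$. The result is a square linear system whose coefficients are polynomials in $\varepsilon$. We solve it at $\varepsilon=0$. Put

$$\bar h_t=\frac{h(P_t)+h(Q_t)}2,\quad e_t=\frac{h(P_t)-h(Q_t)}2,\quad v_t=h(H_{t-1})-\bar h_t,\quad d_t=h(G_t)-\bar h_{t+1}.$$

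The equation at $H_{-1}$ gives $v_0=0$. For $0\le t<L$, the equations at $H_t$, $Q_t$ and $P_t$ give, in turn,

$$h(Q_t)-\bar h_{t+1}=2v_{t+1},\qquad v_{t+1}=v_t+e_t,\qquad \tfrac12(d_t-2v_{t+1}-2e_t)+v_t-e_t=0.$$

The last two imply $d_t=6e_t$. Set $x_t=K^{-t}e_t$. Since $K=24$, the quantity (2) for the class of $f$ at $G_t$ is

$$6K^tc+\frac p4\,e_{t+1}-d_t=6K^t\big(f(x_{t+1})-x_t\big). \tag{14}$$

The equation at $G_t$ says that the weighted sum of (14) over the admitted classes is zero. This is the middle equation of (3).

The equations at $Q_L$ and $P_L$ are $\theta=v_L+e_L$ and $v_L=(2\alpha+1)e_L$. Together they are equivalent to $\theta=\sum_{t=0}^LK^tx_t$ and $x_L=\eta\theta$.

Conversely, a solution of (3) determines $e$, $v$ and $d$, and then $h$ through $\bar h_0=0$ and $\bar h_{t+1}=\bar h_t-e_t-2v_{t+1}$. The solutions of the two systems therefore correspond one to one. At a regular configuration the limiting system is nonsingular, and by (14) the signs of (2) are nonzero and prescribe the update.

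*Positive $\varepsilon$.* The system has $O(L)$ equations, each with a bounded number of coefficients of $O(L)$ bits. Clear denominators and apply Cramer's rule. Each quantity (2) becomes a ratio of two integer polynomials in $\varepsilon$. In each polynomial the absolute values of the coefficients sum to at most $2^{C_1L^2}$, for an integer $C_1$ independent of $L$ and of the configuration.

At a regular configuration both constant terms are nonzero integers. So neither polynomial changes sign on $[0,2^{-C_1L^2-1}]$. Taking $\varepsilon=2^{-C_1L^2-1}$ proves the claim for the average criterion, with data of $O(L^2)$ bits.

*Discounting.* Fix this $\varepsilon$. Apply the same argument, in the variable $\beta$, to the system $\rho\mathbf 1+\beta h=R^\pi+Z^\pi h$ of Section 3.2. Its coefficients have $O(L^2)$ bits, so the signs of (2) are unchanged for all $\beta\le2^{-CL^3}$, for a suitable constant $C$. ∎
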